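\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Corr}{\mathsf{Corr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Stochastic block models with many communities\\ at and below the Kesten--Stigum bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider weak recovery in the stochastic block model with $n$ vertices, $q=n^\chi$ communities, average degree $d$ and signal strength $\lambda$. For bounded $d$ and $\chi<1/2$, Chin, Mossel, Sohn and Wein (2025) gave an efficient algorithm when $d\lambda^2\ge 1+\Omega(1)$, and proved that polynomials of degree $n^{\Omega(1)}$ fail when $d\lambda^2\le1$.

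We show that for every $\chi\in(0,1/2]$, recovery is possible in polynomial time on the Kesten--Stigum (KS) bound $d\lambda^2=1$ itself, and below it as long as $1-d\lambda^2\le n^{-\Omega(1)}(q^2/n)^{1/3}$. The algorithm works at every density, and its accuracy tends to one as $d$ grows. We prove that this window is optimal among polynomials of arbitrary degree whose monomials have few cycles. We also show that on the KS bound the degree needed for recovery is $n^{(1-2\chi)/3+o(1)}$. Thus the sparse block model with fixed $d$ and $\lambda$ can be solvable in polynomial time although polynomials of degree $n^{\Omega(1)}$ fail.
\end{abstract}

\section{Introduction}

In the stochastic block model each of $n$ vertices carries one of $q$ hidden labels, and two vertices are adjacent with probability $a/n$ or $b/n$ according to whether their labels agree. The average degree and the signal strength are
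\[
d=\frac{a+(q-1)b}{q},\qquad \lambda=\frac{a-b}{a+(q-1)b}.
\]
For fixed $q$, Decelle, Krzakala, Moore and Zdeborov\'a~\cite{DKMZ} predicted that the \emph{Kesten--Stigum (KS) bound} $d\lambda^2=1$ separates the easy instances from the rest. Efficient algorithms for $d\lambda^2>1$ were found in~\cite{Mas,MNS,BLM,AS}.

Chin, Mossel, Sohn and Wein~\cite{CMSW} studied the sparse model with $q=n^\chi$. Their Theorem~1.2 gives efficient weak recovery if $d\lambda^2\ge1+\Omega(1)$, and also if $\chi>1/2$ and $d\lambda^{1/\chi}>C(\log d)^2$. Their Theorem~1.4 shows that for $\chi<1/2$ and $d\lambda^2\le 1$, equality included, polynomials of degree $n^{\Omega(1)}$ cannot recover the communities. Such a bound is usually read as evidence that time $\exp(n^{\Omega(1)})$ is needed. We ask:
\begin{quote}
\centering\emph{With at most $\sqrt n$ communities, does efficient recovery\\ really require a signal above the KS bound?}
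\end{quote}
The answer is no. For every $\chi\in(0,1/2]$ we give a polynomial-time algorithm that succeeds on the KS bound and in a window below it. The width of the window is essentially $(q^2/n)^{1/3}$. This quantity reaches constant order at $q\asymp\sqrt n$, which is where~\cite{CMSW} found that the KS bound breaks down.

\subsection{Main results}

The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform in $[q]$. Given $\sigma$, the edge indicators $Y_{uv}$ are independent, with mean $a/n$ if $\sigma_u=\sigma_v$ and $b/n$ otherwise. The parameters $q$ and $0\le b<a\le n$ are known and may depend on $n$. We write
\[
s=d\lambda=\frac{a-b}{q}=d-b,\qquad m=\frac nq,\qquad \omega=\min\Big\{1,\Big(\frac{q^2}{n}\Big)^{1/3}\Big\}.
\]
Running times count arithmetic operations.

\subsubsection{Achievability of efficient recovery}

\begin{definition}[\cite{CMSW}]
The \emph{alignment} of $\widehat\sigma\in[q]^n$ with $\sigma$ is
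$A(\widehat\sigma,\sigma)=\max_{\pi\in S_q}\frac1n\#\{v:\widehat\sigma_v=\pi(\sigma_v)\}$. \emph{Weak recovery} means that the alignment exceeds a positive constant with probability $1-o(1)$.
\end{definition}

Set
\begin{equation}\label{eq:delta}
\Gamma=\Big(\frac{s-1}{s+2}\Big)^6,\qquad \delta(s)=\max\big\{(1-e^{-1})\Gamma,\ 2\Gamma-1\big\}.
\end{equation}

\begin{theorem}\label{thm:alg}
Fix $\eps>0$. Suppose that $n^\eps\le q\le n^{1-\eps}$, that $d\lambda\ge1+\eps$, and that
\[
d\lambda^2\ge1-n^{-\eps}\omega .
\]
Then Algorithm~\ref{alg} runs in time $n^{O_\eps(1)}$, and with probability $1-o(1)$ its output satisfies $A(\widehat\sigma,\sigma)\ge\delta(d\lambda)-o(1)$.
\end{theorem}

The hypothesis on $d\lambda$ is automatic for fixed $d$ and $\lambda<1$ with $d\lambda^2\ge1$, and recovery is impossible for $d\lambda<1$ by~\cite[Theorem~1.7]{CMSW}. There is no upper bound on $d$, and $q\asymp\sqrt n$ is allowed. The accuracy does not deteriorate near the KS bound: if $d\to\infty$, all but $o(n)$ vertices are labeled correctly.

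\subsubsection{Low-degree hardness of recovery}

Let $x=\one\{\sigma_1=\sigma_2\}-1/q$. Following~\cite{SchW}, the \emph{correlation} of an estimator $f(Y)$ is $\E[fx]/\sqrt{\E[f^2]\E[x^2]}$, and $\Corr_{\le D}$ is its supremum over polynomials of degree at most $D$.

We also use a second measure of complexity. The \emph{cycle rank} $\rho(\alpha)$ of a graph $\alpha$ is the dimension of its cycle space. Let $\Corr^{\rm cyc}_{\le r}$ be the supremum of the correlation over the span of the monomials $\prod_{e\in\alpha}Y_e$ with $\rho(\alpha)\le r$. The degree is unrestricted here. This class contains counts of trees of any size, and the statistic behind Theorem~\ref{thm:alg} has bounded cycle rank.

\begin{theorem}\label{thm:hard}
Fix $\eps>0$. Suppose that $2\le q\le\sqrt n$, $d\le n^{2/3}$, $\lambda\le1-\eps$ and $d\lambda^2=1-\eta\le1$. There are $c,C>0$ depending only on $\eps$ such that the following holds for large $n$.
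\begin{enumerate}
\item If $D\le c/\omega$, then $\Corr_{\le D}\le Cn^{-1/4}$.
\item If $1\le r\le c\eta/\omega$, then $\Corr^{\rm cyc}_{\le r}\le Cn^{-1/4}$.
\end{enumerate}
\end{theorem}

The proof in~\cite{CMSW} reaches degree of order $(n/q^2)^{1/7}$. Part 1 raises this to $(n/q^2)^{1/3}$.

\subsubsection{Phase transition near the KS bound}

The exponents in the two theorems match.

\begin{corollary}\label{cor:transition}
Fix $\chi\in(0,1/2)$, $\lambda\in(0,1)$ and $\alpha>0$. Let $q=n^{\chi+o(1)}$ and $\alpha_*=(1-2\chi)/3$.
\begin{enumerate}
\item Let $d\lambda^2=1$. Then $\Corr_{\le n^\alpha}=o(1)$ if $\alpha<\alpha_*$, and $\Corr_{\le n^\alpha}=\Omega(1)$ if $\alpha>\alpha_*$. Nevertheless, weak recovery and correlation $\Omega(1)$ are both achievable in polynomial time.
\item Let $d\lambda^2=1-n^{-\alpha}$. If $\alpha>\alpha_*$, then weak recovery is achievable in polynomial time and $\Corr^{\rm cyc}_{\le r}=\Omega(1)$ for some constant $r$. If $\alpha<\alpha_*$, then $\Corr^{\rm cyc}_{\le n^c}=o(1)$ for some $c>0$.
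\end{enumerate}
\end{corollary}

For example, take $d=4$, $\lambda=1/2$ and $q=\lfloor n^{1/4}\rfloor$. Every polynomial of degree at most $cn^{1/6}$ fails, and a polynomial-time algorithm succeeds.

\subsection{Proof techniques}

Our statistic is a signed count of subdivisions of a fixed cubic graph, in which each edge is replaced by a path of polynomial length. The longest paths have length slightly above $1/\omega$. To bound its moments we compare the number of cycles lost when copies overlap with the number of factors $1/q$ gained. The comparison is a dimension count for spaces of flows.

The second task is to evaluate the statistic. Color coding~\cite{AYZ}, applied to signed walk counts in block models by Hopkins and Steurer~\cite{HS}, takes time exponential in the length of the paths. Non-backtracking walks are easy to sum, but at polynomial length their moments are dominated by rare dense subgraphs. We use balanced hash families~\cite{AG} to enforce self-avoidance only inside windows of logarithmic length. Every remaining loop is then long, and this makes walks with many loops negligible. Walks with few loops are removed by inclusion--exclusion of bounded order. This is in the spirit of the lace expansion~\cite{BS}, and of the comparison between self-avoiding and non-backtracking walks in~\cite{MNS}.

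The lower bound uses the dual certificate and the recursion of Sohn and Wein~\cite{SW}, with the centering at $b/n$ from~\cite{CMSW}. What we add is a count of the relevant graphs in terms of their cycle rank.

\subsection{Discussion and future directions}

After~\cite{CMSW}, the closest work is that of Carpentier, Giraud and Verzelen~\cite{CGV1,CGV2}. For $q\ge\sqrt n$ they confirm the threshold proposed in~\cite{CMSW} up to logarithmic factors, with low-degree lower bounds and with algorithms for denser graphs. The idea of counting motifs with many cycles appears there. Their results do not give recovery on the KS bound for $q\le\sqrt n$. For fixed $q$, Dong and McKenzie~\cite{DM} recently obtained recovery above the bound from the Bethe Hessian.

Other failures of the low-degree heuristic are known~\cite{KM,BHJK,JV,Mao}. Corollary~\ref{cor:transition} gives one in the ordinary symmetric block model. It does not contradict versions of the heuristic that first add a constant amount of noise~\cite{Hop}, since such noise moves the model out of our window. Likewise we say nothing new about algorithms for $d\lambda^2\le1-\Omega(1)$, where~\cite{SW,DHSS,Li} give further evidence of hardness.

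Theorem~\ref{thm:alg} does not replace the result of~\cite{CMSW} below the KS bound for $\chi>1/2$. It also needs $n^\eps\le q\le n^{1-\eps}$, and the exponent in its running time grows rapidly as $\eps\to0$.

\begin{question}
In the sparse model, is polynomial-time weak recovery possible at $d\lambda^2=1$ whenever $q\to\infty$?
\end{question}

\subsection{An intuition for the window $(q^2/n)^{1/3}$}

This subsection is heuristic and is not used in the proofs. If $K(1-d\lambda^2)\le1$, then paths of all lengths up to $2K$ are about equally informative. Sum the signed paths from $u$ to $v$ with lengths in $(K,2K]$, and normalize the sum to have mean $\one\{\sigma_u=\sigma_v\}$. For a typical pair its variance is about $V=n/(q^2K)$.

Now take two such estimators in parallel, and attach a further path of length about $K$ at each end. The first operation squares the variance. The second averages over about $K^2$ nearly uncorrelated choices. So $V$ becomes $V^2/K^2$, which is an improvement precisely when $K^3>n/q^2$. Iterating drives this part of the variance down. The attached paths add noise of their own, of order $K/q$, so we shorten them in each round.

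\subsection*{Organization}
Section~\ref{sec:alg} proves Theorem~\ref{thm:alg} and the positive statements of Corollary~\ref{cor:transition}. Section~\ref{sec:hard} proves Theorem~\ref{thm:hard}, which gives the negative statements.

\section{Achievability of efficient recovery}\label{sec:alg}

Throughout this section the hypotheses of Theorem~\ref{thm:alg} hold and $n$ is large. Implicit constants may depend on $\eps$ and on other quantities declared fixed.

\subsection{Algorithm preliminaries}

Set
\[
L=\lceil64/\eps\rceil,\qquad \kappa=\big\lceil(n^{\eps/6}/\omega)^{1/L}\big\rceil,\qquad K=\kappa^L,\qquad\theta=K^3/m .
\]
Then $\kappa\ge n^{\eps/(6L)}$ and $\theta=(1+o(1))n^{\eps/2}/\min\{q,m\}$, where the $o(1)$ is nonnegative. Hence
\begin{equation}\label{eq:par}
\theta\le n^{-\eps/3},\qquad q\theta\ge n^{\eps/2},\qquad K\le n^{1/3},\qquad\kappa^{32}\le n^{\eps/6},\qquad \frac d{s^2}\le1+\frac1K .
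\end{equation}

Give each pair $e$ the weight $w_e=(Y_e-b/n)/s$. All walks live in the complete graph on $[n]$. For a walk or a tuple of walks $\gamma$, let $k_e$ be the number of traversals of $e$, and put $w_\gamma=\prod_ew_e^{k_e}$.

We now define a cubic multigraph $H$. Take a rooted tree with all leaves at depth $L-1$, in which the root has three children and every other internal vertex has two. Take a second copy of this tree, and join each leaf to its twin by two parallel edges. There are $\Delta=3\cdot2^{L-1}$ joining edges. A tree edge between depths $\tau-1$ and $\tau$ has \emph{level} $\tau$, and the joining edges have level $L$. For $0\le\tau<L$, exactly $6\cdot2^\tau$ ends of edges of level $\tau+1$ lie at depth $\tau$, and exactly $3\Delta-6\cdot2^\tau$ edges have level greater than $\tau$.

A \emph{copy rooted at $(u,v)$} places the vertices of $H$ at distinct vertices of $[n]$, called \emph{hubs}, with the two roots at $u$ and $v$. It replaces each edge of level $\tau$ by a path with length in $(\kappa^\tau,2\kappa^\tau]$, called a \emph{strand}. The interiors of the strands avoid the hubs and each other. The number of choices for the lengths is
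\begin{equation}\label{eq:Pi}
\Pi=\prod_{\tau=0}^{L-1}\kappa^{3\Delta-6\cdot2^\tau}.
\end{equation}
Our statistic is
\[
T_{uv}=\frac{m^\Delta}{\Pi}\sum_{\gamma\text{ a copy rooted at }(u,v)}w_\gamma .
\]

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item For all $u\ne v$ compute the approximation $\widehat T_{uv}$ of $T_{uv}$ from Subsection~\ref{sec:compute}. Write $u\to v$ if $\widehat T_{uv}>1/\log n$.
\item Draw independent uniform representatives $u_1,\dots,u_M\in[n]$. Take $M=q$ if the first term attains the maximum in~\eqref{eq:delta}, and $M=\lceil q\log n\rceil$ otherwise.
\item Put $v$ in cluster $i$ if $i$ is the first index with $u_i\to v$. Give distinct labels to the $q$ largest clusters, and label all other vertices arbitrarily.
\end{enumerate}
\end{algorithm}

\subsection{Path counting}

For a graph $U$ and $R\subseteq V(U)$, let $Z_R(U)$ be the space of real flows on $U$ with zero divergence outside $R$. If $c$ components of $U$ miss $R$, then
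\[
\dim Z_R(U)=|E(U)|-|V(U)\setminus R|+c.
\]
For $e=uv$ write $\one_e=\one\{\sigma_u=\sigma_v\}$. The first lemma is a random-cluster expansion of the moments.

\begin{lemma}\label{lem:moment}
Let $\gamma$ be a tuple of walks with union $U$, and let $R\subseteq V(U)$. Then
\[
\E\Big[\big|\E[w_\gamma\mid\sigma]\big|\ \Big|\ \sigma_R\Big]\le n^{-|E(U)|}\sum_Xq^{\dim Z_R(U-X)}\prod_{e\in E(U)\setminus X}s^{1-k_e}\prod_{e\in X}bs^{-k_e}.
\]
Here $X$ ranges over the sets of edges with $k_e\ge2$ such that no component of $U-X$ contains two differently labeled vertices of $R$. If all $k_e=1$, the right side equals $\E[w_\gamma\mid\sigma_R]$.
\end{lemma}

\begin{proof}
We have $\E[w_e\mid\sigma]=q\one_e/n$. For $k\ge2$, since $\E[Y_e\mid\sigma]\ge b/n$,
\[
\big|\E[w_e^k\mid\sigma]\big|\le s^{-k}\E[(Y_e-b/n)^2\mid\sigma]\le s^{-k}\E[Y_e\mid\sigma]=\frac{s^{1-k}q\one_e+bs^{-k}}n .
\]
Multiply over the edges and expand, letting $X$ be the set of edges that contribute the second summand. Given $\sigma_R$, the probability that $\one_e=1$ on all edges of $U-X$ is $q^{\dim Z_R(U-X)-|E(U-X)|}$ for $X$ as in the statement, and zero otherwise.
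\end{proof}

Put $\mu(\gamma)=\E|\E[w_\gamma\mid\sigma]|$ and $\xi(\gamma)=\sum_e(k_e-2)_+$, and let $\rho(\gamma)$ be the cycle rank of $U$. Taking $R=\emptyset$, and using $s+b=d$ and~\eqref{eq:par}, we get
\begin{equation}\label{eq:mu}
\mu(\gamma)\le n^{-|E(U)|}q^{\rho(\gamma)}(1+1/K)^{|E(U)|}s^{-\xi(\gamma)} .
\end{equation}

\begin{definition}
For a walk $(\gamma_0,\gamma_1,\dots)$ put $t_0=0$, and let $t_{i+1}$ be the first $t>t_i$ with $\gamma_t\in\{\gamma_{t_i},\dots,\gamma_{t-1}\}$. The times $t_1,t_2,\dots$ are its \emph{returns}. Let $\mathcal W(h,J)$ be the set of $h$-tuples of non-backtracking walks that have connected union, lengths in $[1,2K]$, and at most $J$ returns each.
\end{definition}

Between $t_i$ and $t_{i+1}$, a non-backtracking walk follows a path, possibly trivial, and then goes once around a cycle. A walk with fewer than $J$ returns visits each vertex at most $J$ times.

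\begin{lemma}\label{lem:count}
Fix $h$ and $J$. For large $n$ and every $\rho\ge0$,
\[
\sum_{\gamma\in\mathcal W(h,J):\,\rho(\gamma)=\rho}s^{\xi(\gamma)}\mu(\gamma)\le n^{3h+2-\eps\rho/4}.
\]
\end{lemma}

\begin{proof}
The union $U$ has $t\le2hK$ edges, $t-\rho+1\le3hK$ vertices and at most $2h$ leaves. It therefore has at most $2\rho+2h$ vertices of degree at least three.

Explore $U$ from one vertex. In each round, leave an explored vertex by an unexplored edge and continue until reaching an explored vertex or a leaf. Exactly $\rho$ rounds end in the first way, and at most $2h$ in the second. Up to the names of the vertices, a round is determined by its start, its length and its end. So for given $t$ there are at most $(2h+1)(3hK)^{3\rho+6h}n^{t-\rho+1}$ choices of $U$.

Fix $U$ and a spanning tree of it, and cut each walk at its returns. No piece repeats an edge. Hence the edge set of a piece is determined by its two ends and by the non-tree edges it uses, and this set can be traversed in at most two ways. A piece that ends in a return ends either at its starting point or at a vertex of degree at least three. Given its endpoints, a walk can thus be chosen in at most $(J+1)[2^{\rho+1}(2\rho+2h+1)]^{J+1}$ ways. So at most $(3hK)^{2h}C^{\rho+1}$ tuples have union $U$, where $C=C(h,J)$.

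By~\eqref{eq:mu}, after summing over $t$ and enlarging $C$, the sum is at most $C^{\rho+1}nK^{8h+1}\theta^\rho$. Now apply~\eqref{eq:par}.
\end{proof}

Let $\ell=\lceil\log n\rceil$. A walk is \emph{locally self-avoiding} if $\gamma_i\ne\gamma_j$ whenever $0<|i-j|\le\ell$. In the next statement it is important that $r$ does not depend on $J$.

\begin{corollary}\label{cor:tail}
Fix $h$ and $A>0$. There is an integer $r=r(\eps,h,A)$ such that for all fixed $J$ and $C$, and large $n$,
\[
\sum_\gamma C^{\rho(\gamma)+1}\mu(\gamma)\le n^{-A}.
\]
The sum is over tuples $\gamma\in\mathcal W(h,J)$ of locally self-avoiding walks such that $\rho(\gamma)\ge r$ or some walk has at least $r$ returns.
\end{corollary}

\begin{proof}
Let $\rho_0=\lceil5(A+3h+3)/\eps\rceil$ and take $r\ge\rho_0$. By Lemma~\ref{lem:count}, the tuples with $\rho\ge\rho_0$ contribute $O(n^{-A-1})$. In any other tuple the union has fewer than $2^{\rho_0}$ cycles, and some walk has at least $r$ returns. Each return completes a cycle of length greater than $\ell$, so one such cycle is traversed at least $r2^{-\rho_0}$ times. Thus $\xi\ge\ell(r2^{-\rho_0}-2)$. Since $s\ge1+\eps$, a large $r$ gives $s^{-\xi}\le n^{-A-3h-3}$, and Lemma~\ref{lem:count} bounds these tuples by $O(n^{-A-1})$ too.
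\end{proof}

\subsection{Weighted subdivision statistics}

Write $\E_=$ and $\E_{\ne}$ for expectation given $\sigma_u=\sigma_v$ and given $\sigma_u\ne\sigma_v$.

\begin{proposition}\label{prop:moments}
For $u\ne v$ and $k\in\{1,2\}$,
\begin{align}
&\E_=T_{uv}=1-o(1),\qquad\E_{\ne}T_{uv}=0,\label{eq:m1}\\
&\E_=T_{uv}^2\le\Gamma^{-1}+o(1),\label{eq:m2}\\
&\E_{\ne}T_{uv}^2=O(n^{-\eps/2}/q),\label{eq:m3}\\
&\Var\Big(\sum_{u\ne v}\one\{\sigma_u=\sigma_v\}T_{uv}^k\Big)=o(n^2m^2).\label{eq:m4}
\end{align}
\end{proposition}

We first bound the contribution of overlapping copies. Fix $j\le4$ root pairs, which may intersect or coincide. Let $R$ be the set of all roots, and condition on $\sigma_R$. Consider
\begin{equation}\label{eq:conn}
\Big(\frac{m^\Delta}\Pi\Big)^j\sum_{\gamma^1,\dots,\gamma^j}\big|\E[w_{\gamma^1}\cdots w_{\gamma^j}\mid\sigma_R]\big|,
\end{equation}
where $\gamma^i$ is a copy rooted at the $i$th pair and the union $U$ is connected. Each summand is at most $q^{|R|}\mu(\gamma^1,\dots,\gamma^j)$. By Corollary~\ref{cor:tail}, at a cost of $n^{-2}$ we may assume that $U$ has bounded cycle rank.

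The \emph{nodes} of $U$ are its vertices of degree at least three, and they include all hubs. They cut $U$ into $O(1)$ paths, called \emph{segments}. The multiplicity $k_e$ is constant on a segment, and we call the segment \emph{single} or \emph{double} if it is $1$ or $2$. Apply Lemma~\ref{lem:moment}. Call a segment \emph{closed} if it meets $X$ and \emph{open} otherwise, and group the sets $X$ according to their closed segments. Single segments are always open. A segment of length $t$ and multiplicity $k$ then contributes the factor
\begin{equation}\label{eq:factor}
s^{(1-k)t}\quad\text{if open},\qquad\text{at most }(ds^{-k})^t\le e^2s^{(2-k)t}\quad\text{if closed}.
\end{equation}
Call a segment \emph{free} if it is single, or double and closed. Call it \emph{damped} otherwise. The factor is at most $e^2$ for a free segment and at most $e^2s^{-t}$ for a damped one. The \emph{level} of a free segment is the least level of a strand containing it, and damped segments have level $0$. In both cases, summing the factor over the possible lengths gives $O(\kappa^{\text{level}})$.

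A \emph{diagram} records the multigraph of nodes and segments, the roots, the route of every strand and the set of closed segments. It forgets the lengths and the names of the vertices outside $R$. There are $O(1)$ diagrams. The \emph{value} of a diagram is its total contribution to the above bound on~\eqref{eq:conn}. Put
\[
z=\dim Z_R(U),\qquad g=z-j\Delta,
\]
and let $\nu$ be the rank of the linear map that restricts a flow in $Z_R(U)$ to the closed segments. Flows are constant along segments, so $\dim Z_R(U-X)=z-\nu$. Given the diagram and the lengths, the vertices can be named in at most $n^{|E(U)|-z}$ ways. The contribution of these data is therefore at most
\begin{equation}\label{eq:value}
\Pi^{-j}m^{-g}q^{-\nu}\times(\text{product of the factors~\eqref{eq:factor}}).
\end{equation}

A diagram is \emph{admissible} if, for each $\tau$, every strand of level $\tau$ contains a segment of level $\tau$. If this fails for some strand, its free segments have total length $O(\kappa^{\tau-1})$, so it contains a damped segment of length $\Omega(\kappa)$. The value is then at most $n^{O(1)}s^{-\Omega(\kappa)}\le n^{-2}$. So only admissible diagrams matter.

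Let $Z_i\subseteq Z_R(U)$ be the space of flows on $\gamma^i$ with zero divergence outside its own two roots. It has dimension $\Delta$. Let $\mathcal N$ be the kernel of the addition map $\bigoplus_iZ_i\to Z_R(U)$. Then
\begin{equation}\label{eq:g}
g=\operatorname{codim}(Z_1+\dots+Z_j)-\dim\mathcal N .
\end{equation}

\begin{lemma}\label{lem:diagram}
Consider an admissible diagram in which $y$ strands contain a closed segment. Then:
\begin{enumerate}
\item[(a)] $y\le16\nu$;
\item[(b)] the map sending $(f_i)\in\mathcal N$ to the restriction of $\sum_ii\,f_i$ to the closed segments is injective, and hence $g\ge-\nu$;
\item[(c)] the value is $O(\theta^gq^{-\nu}\kappa^{32\nu})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A flow in $Z_i$ is freely determined by its values on the $\Delta$ joining strands. Its value on any strand is, up to sign, the sum of these coordinates over a nonempty set. These sets form a laminar family, and each occurs for at most two strands. Among $k$ distinct sets of a laminar family, at least $k/2$ have at most one child in the inclusion forest of these $k$ sets. Each such set has an element in none of its descendants, so their indicator vectors are linearly independent. Thus the evaluations on any $y'$ strands of one copy have rank at least $y'/4$ on $Z_i$. So each of the $j\le 4$ copies has at most $4\nu$ strands with a closed segment.

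(b) Suppose $(f_i)\in\mathcal N$ and $f_i\ne0$ on some strand of $\gamma^i$. By admissibility the strand contains a free segment. This segment is not single, because the flows add up to zero. So it is closed and is shared with exactly one other copy $\gamma^{i'}$. On it $f_{i'}=-f_i$, and the weighted sum equals $(i-i')f_i\ne0$. Therefore $\dim\mathcal N\le\nu$, and~\eqref{eq:g} gives $g\ge-\nu$.

(c) Fix $0\le\tau<L$. Let $W$ be the set of nodes that can be reached from $R$ along segments of level at most $\tau$. Delete the segments of level at most $\tau$ with ends in $W$. There are at least $|W\setminus R|$ of them. Suppose that $N$ segments remain, that $B$ of their ends lie in $W$, and that $n'$ nodes lie outside $W$. Then $z\ge N-n'$ and $2N\ge B+3n'$, so
\[
N\le3z-B.
\]

All hubs of depth $\tau$ lie in $W$. There are $6j2^\tau$ ways to leave such a hub along a strand of level $\tau+1$. Follow the strand to its first segment of level $\tau+1$. The near end of that segment lies in $W$. If the strand has no closed segment, the segment reached is free and open, hence single, and so no other departure reaches the same end. Let $y_{\tau+1}$ be the number of strands of level $\tau+1$ with a closed segment. We have shown $B\ge6j2^\tau-2y_{\tau+1}$. The number of segments of level greater than $\tau$ is thus at most
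\[
N\le j(3\Delta-6\cdot2^\tau)+3g+2y_{\tau+1}.
\]
Summing over $\tau$ and using~\eqref{eq:Pi}, the product of $\kappa^{\text{level}}$ over all segments is at most $\Pi^jK^{3g}\kappa^{2y}$. Now sum~\eqref{eq:value} over the lengths and use (a).
\end{proof}

By Lemma~\ref{lem:diagram} and~\eqref{eq:par}, an admissible diagram has value
\begin{equation}\label{eq:small}
O\Big(\theta^{g+\nu}\big(\kappa^{32}/(q\theta)\big)^\nu\Big)=O\big(n^{-\eps(g+\nu)/3}\,n^{-\eps\nu/3}\big),\qquad\text{where } g+\nu\ge0.
\end{equation}
So~\eqref{eq:conn} is $O(1)$, and the diagrams with $(g,\nu)\ne(0,0)$ contribute $o(1)$.

\begin{proof}[Proof of~\eqref{eq:m1}]
Fix strand lengths with sum $t=O(K)$. There are $(1-O(K^2/n))n^{t-\Delta}$ copies with these lengths. By Lemma~\ref{lem:moment}, each has conditional mean $n^{-t}q^\Delta\one\{\sigma_u=\sigma_v\}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:m2}]
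Take $j=2$ and $R=\{u,v\}$. It suffices to treat admissible diagrams with $g=\nu=0$. By Lemma~\ref{lem:diagram}(a) no segment is closed, so every strand contains a single segment. Hence the intersection $I$ of the two copies contains no whole strand. It is therefore a forest with $u$ and $v$ in different components. Since $z=2\Delta-|E(I)|+|V(I)|-2$, the number of its components is $g+2=2$.

So in each copy, $I$ consists of initial pieces of the six strands at the roots. Each such strand of $\gamma^1$ either shares no edge with $\gamma^2$, or shares its first $t\ge1$ edges with one of three strands of $\gamma^2$. These choices, together with the $\Pi^2$ choices of strand lengths, determine the diagram and all segment lengths. The quantity~\eqref{eq:value} equals $\Pi^{-2}s^{-|E(I)|}$. The total is at most $(1+3\sum_{t\ge1}s^{-t})^6=\Gamma^{-1}$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:m3}]
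Again $j=2$, but now every path from $u$ to $v$ contains a closed segment. The copy $\gamma^1$ contains three edge-disjoint such paths, so $\nu\ge3$.

Suppose first that a path of double segments joins $u$ to $v$. It consists of at least $2L-1$ strands of $\gamma^1$. Each of them contains a free double segment, which is closed. So $\nu\ge L/16\ge4/\eps$, and by~\eqref{eq:small} the value is $O(n^{-4/3})$.

Suppose there is no such path. If $(f,-f)\in\mathcal N$, then $f$ is supported on double segments, so its divergence at $u$ is zero. On the other hand, the divergence at $u$ of any flow in $Z_R(U)$ equals its flux out of the set of nodes joined to $u$ by open segments. It is therefore a linear function of the restriction to the closed segments, and it is not identically zero. So the injection in Lemma~\ref{lem:diagram}(b) is not onto the $\nu$-dimensional space of restrictions, and $g\ge1-\nu$. By Lemma~\ref{lem:diagram}(c) the value is
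\[
O\big(q^{-1}(q\theta)^{1-\nu}\kappa^{32\nu}\big)=O\big(q^{-1}n^{\eps/2-\eps\nu/3}\big)=O(n^{-\eps/2}/q).\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:m4}]
Expand the second moment as a sum over $(u,v)$ and $(u',v')$, and take $j=2k$. If the two pairs intersect, all unions are connected and $\E[T_{uv}^kT_{u'v'}^k\mid\sigma_R]=O(1)$. These terms contribute $O(n^3/q^2+n^2/q)=O(nm^2)$.

Let the pairs be disjoint, with $\sigma_u=\sigma_v$ and $\sigma_{u'}=\sigma_{v'}$. If the copies rooted at $(u,v)$ are vertex-disjoint from those rooted at $(u',v')$, the expectation factorizes. Both factors are nonnegative, since all multiplicities are at most two. So these tuples contribute at most $(\E_=T_{uv}^k)^2$.

In all other tuples the union is connected. For every flow in $Z_1+\dots+Z_j$ the divergences at $u$ and $v$ add up to zero, and this fails for a unit flow from $u$ to $u'$. So the codimension in~\eqref{eq:g} is positive. If $\nu=0$, then $\mathcal N=0$ and $g\ge1$. Thus these tuples contribute $o(1)$. Summing over the pairs, the second moment exceeds the squared mean by $o(n^4/q^2)$.
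\end{proof}

\subsection{Computing the statistics}\label{sec:compute}

The result of this subsection holds for any fixed pattern.

\begin{proposition}\label{prop:compute}
Fix an integer $A\ge1$ and a connected loopless multigraph with $h$ edges. Place its vertices at distinct hubs in $[n]$, and prescribe for each edge a length in $[2,2K]$. Let $S=\sum_\gamma w_\gamma$, summed over the $h$-tuples of paths with the prescribed ends and lengths whose interiors avoid the hubs and each other. In randomized time $n^{O(1)}$ one can compute $\widehat S$ such that $|\widehat S-S|\le n^{-A}$ with probability at least $1-n^{-A}$.
\end{proposition}

The probability is over both the graph and the algorithm. Apply this to $H$ with a large $A$, and sum over the polynomially many choices of hubs and lengths. This gives numbers $\widehat T_{uv}$ such that
\begin{equation}\label{eq:That}
\mathbb P\big(|\widehat T_{uv}-T_{uv}|\le1/n\text{ for all }u\ne v\big)\ge1-n^{-3}.
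\end{equation}

We start with the hash family. Fix an integer $B\ge2$. A uniform map $[n]\to[2\ell]$ is injective on a given set of size $k\le2\ell$ with a probability $\pi_k\ge e^{-2\ell}$. Draw a list $\mathcal C$ of $n^{2B+5}$ independent uniform maps. By Hoeffding's inequality and a union bound, the following holds with probability $1-e^{-\Omega(n)}$: for every set of size $k\le2\ell$, the fraction of maps in $\mathcal C$ that are injective on it is $(1\pm n^{-B})\pi_k$. We fix such a list.

For a walk of length $t\le2K$, the \emph{windows} are the nonempty sets $I_k=[k\ell,(k+2)\ell)\cap\{0,\dots,t\}$ with $k\ge0$. Define
\[
\zeta(\gamma)=\prod_k\frac{\#\{c\in\mathcal C:\text{the colors }c(\gamma_i),\ i\in I_k,\text{ are distinct}\}}{\pi_{|I_k|}\,|\mathcal C|}.
\]
Then $0\le\zeta\le2$. Also $\zeta(\gamma)=0$ unless $\gamma$ is locally self-avoiding, and $\zeta(\gamma)=1+O(n^{1-B})$ if $\gamma$ is a path.

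\begin{lemma}\label{lem:onewalk}
Let $1\le t\le2K$ and $V_0,\dots,V_t\subseteq[n]$. The sum of $\zeta(\gamma)w_\gamma$ over the walks with $\gamma_i\in V_i$ for all $i$ can be computed exactly in time $n^{O(B)}$. Moreover, for each fixed $A_1>0$ there is $J=J(\eps,B,A_1)\ge1$ such that, with probability at least $1-n^{-A_1}$, discarding the walks with at least $J$ returns changes the sum by at most $n^{-A_1}$.
\end{lemma}

\begin{proof}
We use dynamic programming. A state at time $i$ consists of a vertex $\gamma_i\in V_i$ and, for each of the at most two windows containing $i$, a map $c\in\mathcal C$ and a set of used colors that contains $c(\gamma_i)$. There are at most $N=n^{O(B)}$ states at each time. A transition moves to a vertex whose color is unused in every continuing window, updates the used colors, and has weight $w_{\gamma_i\gamma_{i+1}}$. When a window $I_k$ begins, its map is chosen, with the additional weight $1/(\pi_{|I_k|}|\mathcal C|)$. Let $P(i,j)$ be the product of the transition matrices from time $i$ to time $j$. The desired sum is $p^\top P(0,t)\one$ for a vector $p$ with entries in $[0,1]$. This proves the first claim.

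For $i<j$, an entry of $P(i,j)$ is a linear combination of the weights $w_\gamma$ of locally self-avoiding walks $(\gamma_i,\dots,\gamma_j)$ with a common first vertex. The coefficients do not depend on the graph. They lie in $[0,n^5]$, because each window inside $(i,j]$ gives a factor at most $1+n^{-B}$, and at most two unfinished windows give a factor at most $e^{2\ell}$ each.

Count returns starting from time $i$. Let $P'(i,j)$ be the part of $P(i,j)$ that comes from walks with fewer than $J$ returns. Let $Q(i,j)$ be the part from walks whose $J$th return is at time $j$. Cutting at the $J$th return gives
\begin{equation}\label{eq:renew}
P(i,j)=P'(i,j)+\sum_{i<k\le j}Q(i,k)P(k,j),
\end{equation}
where $P(j,j)$ is the identity. Take $J=r(\eps,2,A_2)$ from Corollary~\ref{cor:tail}, with $A_2$ chosen below. By Lemma~\ref{lem:count} with $h=2$, each entry of $P'$ has second moment at most $n^{19}$. By Corollary~\ref{cor:tail}, each entry of $Q$ has second moment at most $n^{10-A_2}$.

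Put $P_0=Nn^{11+A_1}$, which does not depend on $A_2$. By Markov's inequality for the squared Frobenius norms, with probability at least $1-n^{-A_1}$ the operator norms satisfy
\[
\|P'(i,j)\|\le P_0,\qquad\|Q(i,j)\|\le P_0n^{-A_2/2}\qquad\text{for all }i<j.
\]
Choose $A_2$ so that $2NP_0^2n^{1-A_2/2}\le n^{-A_1}$. By~\eqref{eq:renew}, the maximum $P_1$ of $\|P(i,j)\|$ over $i\le j$ satisfies $P_1\le P_0+P_1/2$, so $P_1\le2P_0$. Using~\eqref{eq:renew} again gives $\|P(0,t)-P'(0,t)\|\le n^{-A_1}/N$. Since $\|p\|\,\|\one\|\le N$, the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compute}]
Take $B=2A+3h+4$. Let $\Omega$ be the set of $h$-tuples of locally self-avoiding walks with the prescribed ends and lengths whose interiors avoid the hubs. For $\gamma\in\Omega$, let $\zeta(\gamma)$ be the product of $\zeta$ over its walks.

Order the interior positions walk by walk, and in the natural order within each walk. For such a position $i$, let $N_i$ be the set of the two vertices just before and just after it. A \emph{collision} is a pair of interior positions $i<j$ such that $\gamma_i=\gamma_j$, and either $N_i\ne N_j$ or $N_j$ contains a hub. Let $M(\gamma)$ be the number of collisions.

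We claim that $M(\gamma)=0$ exactly for the tuples counted by $S$. Those tuples clearly have no collision. For any other tuple, let $j$ be the first interior position with $\gamma_j=\gamma_i$ for some $i<j$, and suppose $(i,j)$ is not a collision. Then $j-1$ is an interior position, and $\gamma_{j-1}$ also occurs at an interior position next to $i$ and before $j$. By minimality that position is $j-1$. So $j=i+2$ and the walk backtracks, a contradiction.

A collision occurs at a vertex of degree at least three in the union, or at a neighbor of a hub. There are at most $2\rho(\gamma)+4h$ such vertices. So if all walks have fewer than $J$ returns, then
\begin{equation}\label{eq:coll}
M(\gamma)\le(2\rho(\gamma)+4h)(hJ)^2 .
\end{equation}
Let $r=r(\eps,2h,4A+4)$ and $M_0=(2r+4h)(hr)^2$. Define
\[
\beta(\gamma)=\sum_{k=0}^{M_0}(-1)^k\binom{M(\gamma)}k,\qquad\widehat S=\sum_{\gamma\in\Omega}\beta(\gamma)\zeta(\gamma)w_\gamma .
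\]
Note that $\beta=\one\{M=0\}$ whenever $M\le M_0$.

\emph{Running time.} The number $\binom Mk$ counts the sets of $k$ pairs of positions that are all collisions. For a given set this depends only on the vertices at $6k$ or fewer positions. Enumerate the sets and these vertices. The remaining sum factorizes over the $h$ walks. So $\widehat S$ is a signed sum of at most $n^{B_1}$ products of $h$ sums of the kind in Lemma~\ref{lem:onewalk}, where $B_1=O(M_0)$.

\emph{Walks with many returns.} Put $B_2=B_1+A+5$ and $A_1=B_1+hB_2+A+1$, and take $J$ from Lemma~\ref{lem:onewalk}. Let $S'$ be the part of $\widehat S$ in which every walk has fewer than $J$ returns. It is obtained by truncating each factor of each product. A truncated factor has second moment $O(n^8)$ by Lemma~\ref{lem:count}. So with probability $1-O(n^{-A-1})$, every truncated factor has absolute value at most $n^{B_2}$ and is within $n^{-A_1}$ of the full factor. On this event $|\widehat S-S'|=O(n^{-A-1})$.

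\emph{Walks with few returns.} We have
\[
S'-S=\sum_{M(\gamma)=0}(\zeta(\gamma)-1)w_\gamma+\sum_{M(\gamma)>M_0}\beta(\gamma)\zeta(\gamma)w_\gamma,
\]
where all walks have fewer than $J$ returns. By Lemma~\ref{lem:count} for $2h$ walks, the first sum has second moment $O(n^{2-2B}n^{6h+2})=O(n^{-4A-4})$. Consider a tuple in the second sum. By~\eqref{eq:coll} with $r$ in place of $J$, it has $\rho(\gamma)\ge r$ or a walk with at least $r$ returns. Also $|\beta\zeta|\le2^h(M+1)^{M_0}\le C^{\rho(\gamma)+1}$ for a constant $C$, by~\eqref{eq:coll}. The cycle rank of a union of two tuples is at least that of each. So Corollary~\ref{cor:tail} bounds the second moment of the second sum by $n^{-4A-4}$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Recovering the communities -- Theorem~\ref{thm:alg}}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
The running time follows from Proposition~\ref{prop:compute}. With high probability all communities have size $(1+o(1))m$. Sum over the ordered pairs $u\ne v$ with $\sigma_u=\sigma_v$. By Proposition~\ref{prop:moments}, with high probability
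\[
\sum T_{uv}=(1+o(1))nm,\qquad\sum T_{uv}^2\le(\Gamma^{-1}+o(1))nm .
\]
By~\eqref{eq:That}, the pairs with $u\not\to v$ contribute at most $o(nm)$ to the first sum. By Cauchy--Schwarz, at least $(\Gamma-o(1))nm$ pairs within communities satisfy $u\to v$. By~\eqref{eq:m3} and Markov's inequality, with high probability at most $n^{-\eps/3}nm$ pairs across communities do. Condition on these events, so that only the representatives are random.

For each community $C$ containing a representative, let $u_C$ be the first one, and call its cluster \emph{principal}. Put $Z=\sum_C\#\{v\in C:u_C\to v\}$. If $u_C$ exists, it is uniform in $C$. Hence
\[
\E Z\ge(1-e^{-M/q})\Gamma n-o(n).
\]
Changing one representative changes $Z$ by $O(m)$, so $\Var Z=O(Mm^2)=o(n^2)$ by the Efron--Stein inequality. A vertex counted by $Z$ lies in the principal cluster of its own community, unless a representative from another community points to it. The expected number of such exceptions is at most $Mn^{-\eps/3}m=o(n)$. So with high probability, at least $(1-e^{-M/q})\Gamma n-o(n)$ vertices lie in the principal cluster of their own community.

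If $M=q$, all clusters are kept, and the alignment is at least $(1-e^{-1})\Gamma-o(1)$. If $M=\lceil q\log n\rceil$, the non-principal clusters have total size at most $(1-\Gamma+o(1))n$. There are at most $q$ principal clusters, so each discarded one can be matched to a distinct non-principal cluster that is at least as large. The alignment is then at least $2\Gamma-1-o(1)$.
\end{proof}

\subsection{Low-degree implications -- Corollary~\ref{cor:transition}}

\begin{proof}[Proof of Corollary~\ref{cor:transition}]
Here $\omega=n^{-\alpha_*+o(1)}$, so the negative statements follow from Theorem~\ref{thm:hard}. For the positive ones, Theorem~\ref{thm:alg} applies for every small $\eps$. The polynomial $T_{12}$ has degree $O(K)=n^{\alpha_*+\eps/6+o(1)}$, and its monomials have cycle rank less than $\Delta$. Proposition~\ref{prop:moments} gives $\E[T_{12}x]=(1-o(1))/q$ and $\E T_{12}^2\le(\Gamma^{-1}+o(1))/q$. So its squared correlation is at least $\Gamma-o(1)$.

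Finally, $f=\one\{1\to2\}$ is computable in polynomial time. By Proposition~\ref{prop:moments} and~\eqref{eq:That}, Cauchy--Schwarz gives $\E_=f\ge\Gamma-o(1)$ and Markov's inequality gives $\E_{\ne}f=o(1/q)$. Its squared correlation is therefore also at least $\Gamma-o(1)$.
\end{proof}

\section{Low-degree hardness}\label{sec:hard}

We now assume the hypotheses of Theorem~\ref{thm:hard}. The constant $C$ depends only on $\eps$ and may change from line to line. Subsection~\ref{sec:basis} and Lemma~\ref{lem:u} recast the argument of~\cite{SW,CMSW}. We include the proofs because we need them without a bound on the degree.

\subsection{Choosing the basis}\label{sec:basis}

Let $\mathcal F$ be a family of edge sets that is closed under taking subsets. Then the monomials indexed by $\mathcal F$ have the same span as the products $w_\alpha=\prod_{e\in\alpha}w_e$ with $\alpha\in\mathcal F$. Put
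\[
v_e=\Var(w_e\mid\sigma),\qquad\psi_\beta=\prod_{e\in\beta}\Big(w_e-\frac{\one_e}m\Big),\qquad c_\alpha=\E[xw_\alpha],\qquad M_{\beta\alpha}=\frac{\E[\psi_\beta w_\alpha]}{\E\psi_\beta^2}.
\]
Conditioning on $\sigma$ shows that the $\psi_\beta$ are orthogonal, that $M_{\beta\alpha}=0$ unless $\beta\subseteq\alpha$, and that for $\beta\subseteq\alpha$
\begin{equation}\label{eq:M}
M_{\beta\alpha}=\frac{\E\big[\prod_{e\in\beta}v_e\prod_{e\in\alpha\setminus\beta}(\one_e/m)\big]}{\E\prod_{e\in\beta}v_e}.
\end{equation}
Since $M_{\alpha\alpha}=1$, we can define $u_\alpha$ recursively by $c_\alpha=\sum_{\beta\subseteq\alpha}u_\beta M_{\beta\alpha}$. Then $x-\sum_{\beta\in\mathcal F}u_\beta\psi_\beta/\E\psi_\beta^2$ is orthogonal to every $w_\alpha$ with $\alpha\in\mathcal F$. Let $\Corr_{\mathcal F}$ be the best correlation in the span. By Cauchy--Schwarz and $\E x^2\ge1/(2q)$,
\begin{equation}\label{eq:dual}
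\Corr_{\mathcal F}^2\le2q\sum_{\alpha\in\mathcal F}\frac{u_\alpha^2}{\E\psi_\alpha^2}.
\end{equation}

\subsection{Removing the uninformative terms}

As in~\cite{CMSW}, call $\alpha$ \emph{informative} if it is connected, contains the vertices $1$ and $2$, and has no other leaves. Let $f(\alpha)$ be the number of chains of informative graphs, ordered by strict inclusion, whose largest element is $\alpha$.

\begin{lemma}\label{lem:u}
If $\alpha$ is not informative, then $u_\alpha=0$. Otherwise $|u_\alpha|\le f(\alpha)\,n^{-|\alpha|}q^{\rho(\alpha)}$.
\end{lemma}

\begin{proof}
We induct on $|\alpha|$. If $\alpha$ does not connect $1$ to $2$, then $c_\alpha=0$ and $\alpha$ has no informative subgraph, so $u_\alpha=0$. Otherwise take the component of $1$ and repeatedly delete leaves other than $1$ and $2$. This gives the largest informative subgraph $\alpha'$. Given the labels on $V(\alpha')$, the mean of $\prod_{e\in\alpha\setminus\alpha'}(\one_e/m)$ is a constant $p$. Thus $c_\alpha=pc_{\alpha'}$, and $M_{\beta\alpha}=pM_{\beta\alpha'}$ for $\beta\subseteq\alpha'$. If $\alpha\ne\alpha'$, we get $u_\alpha=p(c_{\alpha'}-\sum_{\beta\subseteq\alpha'}u_\beta M_{\beta\alpha'})=0$.

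Let $\alpha$ be informative, and put $\bar c_\alpha=m^{-|\alpha|}q^{1-|V(\alpha)|}=n^{-|\alpha|}q^{\rho(\alpha)}$. Then $c_\alpha=(1-1/q)\bar c_\alpha$. For informative $\beta\subsetneq\alpha$, every vertex of $\alpha$ is joined to $V(\beta)$ within $\alpha\setminus\beta$. So~\eqref{eq:M} gives $0\le M_{\beta\alpha}\le\bar c_\alpha/\bar c_\beta$. Hence $|u_\alpha|/\bar c_\alpha\le1+\sum_\beta f(\beta)=f(\alpha)$, where the sum is over these $\beta$.
\end{proof}

\begin{lemma}\label{lem:kernel}
An informative graph $\alpha$ of cycle rank $\rho$ has $f(\alpha)\le8^\rho\rho!$. The number of such graphs with $t$ edges is at most
\[
C^{\rho+1}\rho!\;n^{t-\rho-1}\sum_{k=1}^{3\rho+1}\binom{t-1}{k-1}.
\]
\end{lemma}

\begin{proof}
Suppress the vertices of degree two other than $1$ and $2$. If the resulting multigraph has $k$ edges, then it has $k+1-\rho$ vertices, and counting degrees gives $2k\ge3(k-1-\rho)+2$. So $k\le3\rho+1$, and there are at most $2\rho+2$ vertices.

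An informative subgraph of $\alpha$ is a union of some of the $k$ suppressed paths, and unions of informative graphs are informative. So a maximal proper informative subgraph is determined by any one path that it omits, and there are at most $3\rho+1$ such subgraphs. Each has smaller cycle rank, since otherwise $\alpha$ would arise from it by attaching trees. Thus there are at most $\prod_{i=1}^\rho(3i+1)\le4^\rho\rho!$ maximal chains, each with at most $\rho$ elements below $\alpha$. This bounds $f(\alpha)$.

Up to isomorphism, the multigraph is specified by a spanning tree rooted at $1$, the position of $2$, and a multiset of $\rho$ further edges. The number of choices is at most $4^{2\rho+2}(2\rho+2)\binom{(2\rho+2)^2+\rho}{\rho}\le C^{\rho+1}\rho!$. It remains to choose $k$ positive lengths with sum $t$, and to name $t-\rho-1$ vertices.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

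Let $\bar v=\E v_e=s^{-2}\big(d/n-(d^2+(q-1)s^2)/n^2\big)$. Since $s^2\le d$ and $(d+q)/n\le2n^{-1/3}\le2\omega$, for large $n$ we have
\[
\Lambda:=\frac1{n\bar v}\le(1-\eta)(1+3\omega).
\]
Also $a=b+qs\le n/2$ and $b\ge\eps d$, so $v_e\ge\eps\bar v/2$ for every labeling. The variables $v_e$ on the edges of a tree are independent. Using a spanning tree, a connected $\alpha$ therefore has $\E\psi_\alpha^2\ge(\eps/2)^{\rho(\alpha)}\bar v^{|\alpha|}$. Insert this and Lemmas~\ref{lem:u} and~\ref{lem:kernel} into~\eqref{eq:dual}. Since $q^2/n=\omega^3$, we obtain
\begin{equation}\label{eq:final}
\Corr_{\mathcal F}^2\le\frac{Cq}n\sum_\rho(\rho!)^3(C\omega)^{3\rho}\sum_t\Lambda^t\sum_{k=1}^{3\rho+1}\binom{t-1}{k-1},
\end{equation}
where $\rho$ and $t\ge1$ range over the cycle ranks and sizes that occur in $\mathcal F$.

For part 1, let $\mathcal F$ consist of the graphs with at most $D$ edges. Then $\Lambda^t\le e^{3\omega D}\le e^{3c}$. For $1\le\rho\le D$, the innermost sum is at most $\sum_{i\le3\rho}\binom{3D}i\le(eD/\rho)^{3\rho}$. So for small $c$,
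\[
\Corr_{\le D}^2\le\frac{CqD}n\sum_{\rho\ge0}(C\omega D)^{3\rho}\le\frac{Cq}{n\omega}.
\]

For part 2, let $\mathcal F$ consist of the graphs of cycle rank at most $r$. If $c\le1/6$, then $\eta\ge6\omega$ and $\Lambda\le1-\eta/2$. Hence $\sum_t\binom{t-1}{k-1}\Lambda^t=(\Lambda/(1-\Lambda))^k\le(2/\eta)^k$. For small $c$, \eqref{eq:final} gives
\[
(\Corr^{\rm cyc}_{\le r})^2\le\frac{Cq}{n\eta}\sum_{\rho\le r}\Big(\frac{Cr\omega}\eta\Big)^{3\rho}\le\frac{Cq}{n\omega}.
\]
Finally, $q/(n\omega)=q^{1/3}n^{-2/3}\le n^{-1/2}$, which proves both parts. \qed

\end{document}
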